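# On-Line Density Estimators with Limited Storage: The Price of Selecting a Bandwidth Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—A density on $\mathbb R^d$, $d\ge2$, is to be estimated at a point from one pass over $n$ observations, using $K$ words of $\log_2 n$ bits. The density has known Hölder exponents along unknown orthogonal axes. We determine the minimax mean-squared error over all such procedures, up to a factor $n^{o(1)}$, for all exponents and every $K$ above a constant. To this accuracy one of two schemes is always optimal. The first keeps the observations near the point. The second keeps recursive sums that cover every bandwidth matrix of eccentricity $K^{1/(d-1)}$. With bounded storage the risk has exactly the order of the isotropic rate for the smallest exponent, so the limiting efficiency is zero unless all exponents are equal. The off-line rate then requires a power of $n$ in storage, which we identify. The proof rests on a general lower bound for one-pass testing.**

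***Index Terms*—Anisotropic smoothness, bandwidth matrix, minimax risk, on-line bandwidth selection, recursive density estimator, storage.**

## I. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are i.i.d. vectors in $\mathbb R^d$ with density $f$, and that we want the value of $f$ at one point, say the origin. A kernel estimator with a full bandwidth matrix has the form

$$\frac1n\sum_{t=1}^n\prod_{i=1}^d h_i^{-1}k\Big(\frac{q_i\cdot X_t}{h_i}\Big),\tag{1}$$

where $k$ is a univariate kernel and $Q=(q_1,\dots,q_d)$ is an orthonormal basis. If $Q$ and the bandwidths $h_i$ are fixed in advance, (1) is a running mean and occupies one memory cell. So does the recursive estimator of Wolverton and Wagner [1], which does not need to know $n$.

For $d=1$ and second-order kernels, Hall and Patil [2] found that the recursive estimator has efficiency 0.9295 relative to the off-line one. Hössjer and Holst [3] exceeded 0.997 by refreshing two terms per step, and they also let the data choose the bandwidth. Their algorithm keeps the whole sample, and they remark that they know of no improvement on the recursive estimator with $O(1)$ storage. How much storage does an on-line estimator need in order to keep up with an off-line one, when the bandwidth must come from the data? We answer this question for the orientation of the bandwidth matrix, where storage turns out to govern the rate of convergence itself.

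Fix $d\ge2$, $L>0$ and $0<\beta_1\le\dots\le\beta_d<\infty$. Let $\mathcal F_Q$ consist of the densities for which every function $t\mapsto f(x+tq_i)$ has $C^{\beta_i}(\mathbb R)$ norm at most $L$. This norm is the sum of the suprema of the derivatives of orders $0,\dots,\lceil\beta_i\rceil-1$ and the Hölder constant of the last one. The basis is unknown, so our class is $\mathcal F=\bigcup_Q\mathcal F_Q$.

A *procedure with $K$ words*, $K\ge1$, starts in a fixed state $S_0$ and computes

$$S_t=\Phi_t(S_{t-1},X_t,U_t),\qquad t=1,\dots,n.\tag{2}$$

Each $S_t$ takes at most $n^K$ values, and the $U_t$ are independent random seeds. The maps $\Phi_t$ are arbitrary measurable maps and may depend on $n$. In particular, computing time is not restricted. The estimate $\hat f_n$ is a function of $S_n$. Let $R_n(K)$ be the infimum of $\sup_{f\in\mathcal F}E(\hat f_n-f(0))^2$ over these procedures.

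To describe the answer, put, for $0<\varepsilon\le1$,

$$h_i=\varepsilon^{1/\beta_i},\qquad V(s)=\prod_{i=1}^d\min(h_i,s),\qquad \rho=\max\big\{K^{1/(d-1)}h_1,\ (K/n)^{1/d}\big\},\tag{3}$$

and let $\varepsilon$ be the unique solution of

$$n\varepsilon^2V(\rho)=1.\tag{4}$$

Theorems 1 and 3 show that, for every $\gamma>0$, all large $n$ and all $K$ above a constant $K_0$,

$$c\,n^{-\gamma}\varepsilon^2\ \le\ R_n(K)\ \le\ C\varepsilon^2\log\min(K,n).\tag{5}$$

The factor $n^{-\gamma}$ can be deleted when $K\varepsilon^2\le n^{-\gamma}$. In particular, for fixed $K\ge K_0$,

$$R_n(K)\asymp n^{-2\beta_1/(2\beta_1+d)}.\tag{6}$$

Thus a procedure with $O(1)$ storage gains nothing in rate from the smoother directions. If $\beta_2,\dots,\beta_d$ are large, the off-line rate is nearly one-dimensional, while (6) carries the full curse of dimensionality.

Off-line selection of anisotropic bandwidths and of directions is treated by Goldenshluger and Lepski [4]. Comte and Marie [5] select bandwidths for recursive estimators by updating the whole collection of candidates. The storage bounds of Zhang and Simon [6] and Quan and Lin [7] concern the estimation of an entire function, whereas our answer fits in one word. We know of no earlier storage lower bound for the selection of a bandwidth matrix.

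The closest general bound is that of Dagan and Shamir [8]. They consider $D$ pairwise uncorrelated alternatives with likelihood ratios within $\delta_0$ of one. When $\delta_0$ is at most about $D^{-3}$, they show that the product of passes, samples and bits is at least of order $D/(\delta_0^2\log D)$. Our alternatives are correlated and far more numerous. The method of Raz [9], developed in [10] and [11], handles large families, but those results do not supply the exact exponents needed here. Theorem 2 is designed to do so, for one pass.

## II. DEFINITION OF THE ESTIMATORS

Outside Section IV, constants $c,C$ depend only on $d,L,\beta$, and on $\gamma$ where it appears. Since $h_1^d\le V(\rho)\le\min(1,\rho^d)$,

$$n^{-1/2}\le\varepsilon\le n^{-\beta_1/(2\beta_1+d)},\qquad n\rho^d\ge\varepsilon^{-2}.\tag{7}$$

Moreover, $V(\rho)$ is nondecreasing in $\varepsilon$. This gives the following *stability property*: enlarging $\rho$ in (3) by a factor of at most $A$ lowers the solution $\varepsilon^2$ by a factor of at most $A^d$. It is therefore enough to construct, for each $K\ge1$, an estimator with $O(K)$ words.

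Both of our estimators have the form

$$\hat f_n=\min_Q\max_{Q'}T_{QQ'},\qquad T_{QQ'}=\frac1n\sum_{t=1}^nk_{QQ'}(X_t),\tag{8}$$

where $k_{QQ'}=k_{Q'Q}$ has small bias as soon as one of the two bases is correct. Kernels indexed by pairs come from [4], and a min–max combination of pairwise estimates is used by Juditsky and Nemirovski [12]. The problem is to retain all the $T_{QQ'}$ in little space. Write $b_i=\min(h_i,\rho)$, $V=V(\rho)=\prod b_i$ and $r=\lceil\beta_d\rceil$.

*A. Stored Observations*

This scheme is used when $\rho=(K/n)^{1/d}$. Let $k$ be an even Lipschitz kernel of order at least $r$, supported on $[-1,1]$, and put

$$k_Q(x)=\prod_ib_i^{-1}k(q_i\cdot x/b_i),\qquad k_{QQ'}=k_Q+k_{Q'}-k_Q*k_{Q'}.\tag{9}$$

1. Append $X_t$ to a list if $|X_t|\le2\sqrt d\,b_d$.
2. If the list ever exceeds $C_0K$ entries, where $C_0$ is a large constant, output zero.
3. Otherwise compute (8) from the list.

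*B. Recursive Sums*

This scheme is used when $\rho=K^{1/(d-1)}h_1$. The eccentricity $R=b_d/h_1$ then satisfies $1\le R^{d-1}\le K$. As with ridgelets [13], we describe a kernel by one function on the sphere for each frequency octave.

Let $\varphi_0$ be smooth and radial, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. For $j\ge1$ put $\varphi_j(\xi)=\varphi_0(2^{-j}\xi)-\varphi_0(2^{1-j}\xi)$. For odd $M$ define even polynomials by

$$D_M(\sin u)=\frac{\sin Mu}{M\sin u},\qquad p_M=1-(1-D_M^N)^N,\qquad N=2(d+r+2).$$

Thus $p_1=1$ and $\deg p_M\le CM$. Choose $J$ with $h_1\le2^{-J}<2h_1$. For $0\le j\le J$, let $M_{ji}$ be the largest odd integer not exceeding

$$\max\{1,\ 2^jb_i2^{-(J-j)/(2d)}\}.$$

Define $k_{QQ'}$ through its Fourier transform:

$$Y_{jQ}(\xi)=\prod_ip_{M_{ji}}\Big(\frac{q_i\cdot\xi}{|\xi|}\Big),\qquad \hat k_{QQ'}=\sum_{j=0}^J\varphi_j\big[1-(1-Y_{jQ})(1-Y_{jQ'})\big].\tag{10}$$

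We have $Y_{jQ}=1$ if $j=0$ or $R2^{j-J}<1$. Otherwise $Y_{jQ}$ is a spherical polynomial of degree at most $CR2^{j-J}$. Hence all the kernels (10), which are real and even, lie in one linear space $\mathcal S$ with

$$\dim\mathcal S\le1+C\sum_{j\le J}(R2^{j-J})^{d-1}\le CR^{d-1}\le CK.$$

Let $\{e_l\}$ be an $L^2$-orthonormal basis of $\mathcal S$.

1. Start one counter at zero for each $l$.
2. When $X_t$ arrives, add $e_l(X_t)$ to the $l$th counter.
3. Obtain each $T_{QQ'}$ as a linear combination of the counters, and compute (8).

In both schemes the relevant dimensions, suprema and Lipschitz constants are at most powers of $n$. Rounding to $O(\log n)$ bits per stored number therefore changes (8) by at most $1/n$, and we ignore it. If $n$ is not known in advance, one may restart at powers of two and report the last completed run. This changes only the constants.

## III. RISK OF THE ESTIMATORS

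We first check that the angular factors in (10) act like directional smoothing. Let $\tilde\varphi$ be smooth and radial, supported in $1/4\le|\xi|\le4$, and equal to one for $1/2\le|\xi|\le2$.

*Lemma 1:* Let $\hat g(\xi)=\tilde\varphi(2^{-j}\xi)\{1-p_M(q_i\cdot\xi/|\xi|)\}$. Then $\|g\|_1\le C$, and $\|g*f\|_\infty\le C(2^{-j}M)^{\beta_i}$ for $f\in\mathcal F_Q$.

*Proof:* We may assume $M\ge3$. On $[-1,1]$,

$$|D_M^{(l)}(t)|\le C_lM^l(1+M|t|)^{l-1}.$$

For $|t|\le1/M$ this follows from Bernstein's inequality for polynomials, since $|D_M|\le1$. For $1/M\le|t|\le1/2$, differentiate $\sin(M\arcsin t)/(Mt)$. For $|t|\ge1/2$, apply Markov's inequality on $[1/2,1]$, where $|D_M|\le2/M$. Leibniz' rule now gives

$$|p_M^{(l)}(t)|\le C_lM^l(1+M|t|)^{l-N}.\tag{11}$$

First let $j=0$, and let $q_i$ be the first coordinate vector. In the variables $y=(M\xi_1,\xi_2,\dots,\xi_d)$, the derivatives of order $l$ of $\tilde\varphi(\xi)p_M(\xi_1/|\xi|)$ are $O((1+|y_1|)^{2l-N})$. The other coordinates of $y$ are bounded on the support. These derivatives thus have bounded $L^1$ norms for $l\le d+r+1$. Fourier inversion and rescaling yield, for general $j$,

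$$\int|g(x)|\,(1+2^j|q_i\cdot x|/M)^r\,dx\le C.$$

Finally, $\hat g$ vanishes to order $2N$ on $q_i\cdot\xi=0$. Hence $g$ has vanishing moments of order less than $r$ on every line parallel to $q_i$. Taylor expansion of $f$ along these lines completes the proof. ∎

*Theorem 1:* There is a constant $K_0\ge2$ such that $R_n(K)\le C\varepsilon^2\log\min(K,n)$ for all $K\ge K_0$ and $n\ge2$.

*Proof:* Let $f\in\mathcal F_Q$. By symmetry, $\min_{Q'}T_{QQ'}\le\hat f_n\le\max_{Q'}T_{QQ'}$ in (8), so

$$|\hat f_n-f(0)|\le\sup_{Q'}|T_{QQ'}-f(0)|.\tag{12}$$

We claim that in both schemes

$$|ET_{QQ'}-f(0)|\le C\varepsilon,\qquad \|k_{QQ'}\|_\infty+\|k_{QQ'}\|_2^2\le C/V.\tag{13}$$

For scheme A, smoothing in one direction at a time shows that $e=f-k_Q*f$ satisfies $\|e\|_\infty\le C\sum b_i^{\beta_i}\le C\varepsilon$. Also $f-k_{QQ'}*f=e-k_{Q'}*e$. Both claims follow from Young's inequality.

For scheme B, write $f(0)=\sum_{j\ge0}(\check\varphi_j*f)(0)$. For $j>J$, split $\varphi_j$ smoothly into $d$ pieces, the $i$th vanishing near $q_i\cdot\xi=0$. Taylor expansion bounds the $j$th term by $C2^{-j\beta_1}$, and these bounds sum to at most $C\varepsilon$.

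For $1\le j\le J$, telescope the product in $1-Y_{jQ}$. Each nonzero term of $\varphi_j(1-Y_{jQ})(1-Y_{jQ'})$ then contains a factor $1-p_{M_{ji}}$ with $M_{ji}>1$. By Lemma 1, each remaining factor agrees, on the support of $\varphi_j$, with the transform of a function of bounded $L^1$ norm. The $j$th term therefore contributes at most $C\sum_i(b_i2^{-(J-j)/(2d)})^{\beta_i}$ to the bias. Summation gives $C\varepsilon$.

Next, by (11),

$$\int|\varphi_jY_{jQ}|\le C\prod_i\frac{2^j}{M_{ji}}\le C2^j\prod_{i\ge2}\frac{2^{(J-j)/(2d)}}{b_i}\le\frac CV\,2^{-(J-j)/2}.$$

Thus $\|\hat k_{QQ'}\|_1\le C/V$ and $\|\hat k_{QQ'}\|_\infty\le C$, which proves (13).

Since $f\le L$ and $nV=\varepsilon^{-2}$, Bernstein's inequality gives, for any set of $m\le n^C$ bases $Q'$,

$$E\max_{Q'}|T_{QQ'}-ET_{QQ'}|^2\le C\varepsilon^2\log(2m).\tag{14}$$

In scheme A, a net of mesh $n^{-C}$ leaves a negligible remainder. Here $K\ge\varepsilon^{-2}$ by (7), so $\log n\le C\log K$. The list has expected length at most $CK$. It overflows with probability at most $e^{-K}\le\varepsilon^2$ if $C_0$ is large.

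In scheme B, take a net of mesh $R^{-d}$, which has at most $CR^C$ elements. If $Q''$ is the net point nearest to $Q'$, then (11) and Plancherel's theorem give

$$\|k_{QQ'}-k_{QQ''}\|_2^2\le CR^{2-2d}h_1^{-d}.$$

The variances of the sample means of the $e_l$ sum to at most $CR^{d-1}/n$. By the Cauchy–Schwarz inequality, the supremum of the remainder has mean square at most $C/(nR^{d-1}h_1^d)\le C\varepsilon^2$.

Now combine (12)–(14), noting that $R\le\min(K,n^C)$. The stability property allows us to replace $K$ by $K/K_0$. ∎

## IV. TESTING WITH LIMITED STORAGE

In this section the sample space is arbitrary. Let $\pi$ be a prior distribution for $\theta$, and let

$$dP_\theta=(1+\mu_\theta+\chi_\theta)\,dP_0,\qquad E_0\mu_\theta=E_0\chi_\theta=0.$$

All functions of $(\theta,x)$ are assumed bounded and jointly measurable. Norms of functions of $\theta$ refer to $\pi$. Define the squared operator norm

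$$\Lambda(\psi)=\sup_{E_0F^2\le1}\int(E_0F\psi_\theta)^2\,d\pi=\sup_{\|w\|_2\le1}E_0\Big(\int w(\theta)\psi_\theta\,d\pi\Big)^2.$$

Given $0<\gamma<1$ and $c_*>0$, put $\delta=n^{-\gamma}$ and $\lambda=c_*/(nK)$. We use three conditions:

i) $\int E_0\mu_\theta^2\,d\pi\le c_*/n$.

ii) $|\chi|\le\delta$ and $\Lambda(\chi)\le\lambda$.

iii) $\chi^2\le\delta^2/K+\delta\psi$ for some, possibly signed, function $\psi$ with $\Lambda(\psi)\le\lambda$.

Informally, ii) says that $K$ running sums cannot detect $\chi$, and iii) says that $K$ well-chosen observations cannot. The theorem shows that no other use of the storage succeeds.

*Theorem 2:* There are $c_*>0$ and $n_*$, depending only on $\gamma$, with the following property. If $n\ge n_*$, $K\ge1$ and i)–iii) hold, then every event $B$ determined by the final state of a procedure with $K$ words satisfies

$$\int P_\theta(B)\,d\pi\le2P_0(B)+\tfrac12.\tag{15}$$

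For example, take $D$ orthogonal functions $\chi_\theta$ bounded by $\delta_0$, a uniform prior, and $\mu=\psi=0$. If $K\delta_0^2\le n^{-2\gamma}$, testing with error probabilities at most $0.1$ requires $nK\ge c_*D/\delta_0^2$.

Three known ideas enter the proof. Truncation at a large likelihood ratio is used in [9]–[11]. Dividing the information in a state among the lags of the stream, to gain a factor $\log n$, is due to Braverman, Garg and Woodruff [14]; see also [15]. Step 2 adapts Maurey's sampling argument, as used for restricted isometries in [16], [17].

*Proof:* Constants depend only on $\gamma$, and $n$ is large. Absorb $U_t$ into $X_t$, and let $\mathcal H_t=\sigma(X_1,\dots,X_t)$.

*Step 1: Stopping.* For each $\theta$ define sets of states $A_t$, and the time $\tau=\inf\{t\ge1:S_t\in A_t\}$, recursively by

$$A_t=\{s:\ P_\theta(S_t=s,\tau\ge t)>2P_0(S_t=s,\tau\ge t)\}.$$

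Then $P_\theta(\tau\le n)\ge2P_0(\tau\le n)$ and $P_\theta(B,\tau>n)\le2P_0(B)$. Hence

$$P_\theta(B)-2P_0(B)\le2\{P_\theta(\tau\le n)-P_0(\tau\le n)\}.\tag{16}$$

Let $L_t$ be the likelihood ratio of $X_1,\dots,X_t$, and put

$$a_t(\theta)=1\{\tau\ge t\}\,E_0[L_{t-1}\mid S_{t-1},\tau\ge t],$$

with value zero on null conditioning events. These weights are predictable and lie in $[0,2]$. The difference in braces in (16) equals

$$E_0[L_\tau-1;\ \tau\le n]=\sum_tE_0\big[L_{t-1}(\mu_\theta+\chi_\theta)(X_t);\ t\le\tau\le n\big].$$

On $\{\tau\ge t\}$, the conditional mean of $(\mu_\theta+\chi_\theta)(X_t)1\{\tau\le n\}$ given $\mathcal H_{t-1}$ depends only on $S_{t-1}$. We may therefore replace $L_{t-1}$ by $a_t$.

By orthogonality of martingale differences, the part involving $\mu_\theta$ is at most $2(nE_0\mu_\theta^2)^{1/2}$. For the other part, put

$$Z_t=\sum_{v\le t}a_v(\theta)\chi_\theta(X_v).$$

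Let $\tau^*$ be the *last* time $t\le n$ with $S_t\in A_t$, or zero if there is none. Since $Z$ is constant after $\tau$, we have $Z_n1\{\tau\le n\}=Z_{\tau^*}$. By i), it suffices to prove

$$\int E_0Z_{\tau^*}\,d\pi\le C\sqrt{c_*}+Cn^{-\gamma/2}\log^4n.\tag{17}$$

*Step 2: A bound that is uniform over weights.* Fix an interval of times $I=(u,u']$. For a function $w(\theta)$ with $|w|\le1$, put

$$y_v(x)=\int w(\theta)a_v(\theta)\chi_\theta(x)\,d\pi,\qquad Y_v=y_v(X_v).$$

By ii),

$$\int y_v\,dP_0=0,\qquad\int y_v^2\,dP_0\le4\lambda\|w\|_2^2,\qquad|y_v|\le2\delta\|w\|_1.\tag{18}$$

Let $\Psi(x)=\min(x^2,|x|)$. We construct an event $\mathcal E$, with $P_0(\mathcal E)\le n^{-3}$, such that simultaneously for all $w$ and all $\eta>0$,

$$\begin{aligned}\sum_{v\in I}\Psi(\eta Y_v)\le{}&C\eta^2\Big(\lambda|I|\,\|w\|_2^2+\frac{\delta^2}K\|w\|_1^2\log^3n\Big)\\&+C\eta\delta\big(\|w\|_1\log^3n+n^{-2}+n1_{\mathcal E}\big).\end{aligned}\tag{19}$$

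On $\mathcal E$, or when $\|w\|_1<n^{-3}$, this is immediate from (18).

Let $\alpha$ run through $\delta2^{-l}$, $0\le l\le\lceil\log_2n\rceil$. With a large constant $C_1$, set

$$\varrho=\delta^2/K+\delta\alpha,\qquad m=\lceil C_1\varrho\alpha^{-2}\log n\rceil.$$

Say that a list $z=(\theta_l,s_l)_{l\le m}$ of parameters and signs *flags* the pair $(v,x)$ if

$$\Big|\frac1m\sum_ls_la_v(\theta_l)\chi_{\theta_l}(x)\Big|>2\alpha\quad\text{or}\quad\frac1m\sum_l\chi_{\theta_l}(x)^2>2\varrho.\tag{20}$$

Let $N(z)$ count the flagged pairs $(v,X_v)$ with $v\in I$. Its compensator is

$$N'(z)=\sum_{v\in I}P_0\{x:(v,x)\text{ is flagged}\},$$

so $E_0e^{N(z)-2N'(z)}\le1$. Let $\Pi$ be the law of a list of independent draws from $\pi$ with independent fair signs. Define $\mathcal E$ as the event that $\int e^{N-2N'}d\Pi>n^4$ for some $\alpha$. It does not depend on $w$, and Markov's inequality gives $P_0(\mathcal E)\le n^{-3}$.

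Suppose now that $p=\|w\|_1\ge n^{-3}$. Under $\Pi_w$, draw the $\theta_l$ independently with $\pi$-density $|w|/p$, and set $s_l=\operatorname{sgn}w(\theta_l)$. Then $d\Pi_w/d\Pi\le(2n^3)^m$. Outside $\mathcal E$, Jensen's inequality gives

$$\int(N-2N')\,d\Pi_w\le Cm\log n.\tag{21}$$

Under $\Pi_w$, the first average in (20) has mean $y_v(x)/p$. Call the mean of the second $\bar r(x)$. By iii),

$$\bar r\le\delta^2/K+\delta\bar\psi/p,\qquad\text{where }\bar\psi=\int|w|\psi_\theta\,d\pi\ \text{ and }\ E_0\bar\psi^2\le\lambda\|w\|_2^2.$$

If $\bar r(x)\le4\varrho$, Bernstein's inequality puts the first average within $\alpha$ of its mean. Also $m\varrho/\delta^2\ge C_1\log n$, because $\varrho\ge\delta\alpha$. Chernoff's bound therefore puts the second average above $2\varrho$ if $\bar r(x)>4\varrho$, and at most $2\varrho$ if $\bar r(x)\le\varrho$. Each of these statements fails with probability at most $1/(2n)$.

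Consequently, a pair with $|y_v(x)|>3p\alpha$ is flagged with probability at least $1-1/n$. A pair with $|y_v(x)|\le p\alpha$ and $\bar\psi(x)\le p\alpha$ is flagged with probability at most $1/n$. Thus (21) yields

$$\begin{aligned}\#\{v\in I:|Y_v|>3p\alpha\}\le{}&2\sum_{v\in I}\big[P_0(|y_v|>p\alpha)+P_0(\bar\psi>p\alpha)\big]\\&+C\Big(\frac{\delta^2}{K\alpha^2}+\frac\delta\alpha\Big)\log^2n,\end{aligned}$$

where the probabilities refer to $x$. Multiply by $\Psi(\eta p\alpha)$ and sum over $\alpha$. On the right, use $\Psi(x)\le|x|$ for the term $\delta/\alpha$ and $\Psi(x)\le x^2$ elsewhere. The dyadic sums of tail probabilities are bounded by second moments. On the left, $\Psi(\eta Y_v)\le36\Psi(\eta p\alpha)$ when $3p\alpha<|Y_v|\le6p\alpha$. The remaining terms have $|Y_v|\le3p\delta/n$ and contribute at most $3\eta p\delta$. This proves (19).

*Step 3: Weights chosen by a later state.* Let $t\ge u'$, and allow $w$ to depend on $\mathcal G=\sigma(\mathcal H_u,S_t)$. Let $\mathcal D$ be the Kullback–Leibler divergence of the conditional law of $(X_v)_{v\in I}$ given $\mathcal G$ from $P_0^{|I|}$. Its mean $\iota$ is the mutual information under $P_0$ between $(X_v)_{v\in I}$ and $S_t$, given $\mathcal H_u$. We claim that

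$$E_0\sum_{v\in I}Y_v\le C\big(\lambda|I|\,\iota\,E_0\|w\|_2^2\big)^{1/2}+C\delta\log^3n\,\big(E_0\|w\|_1+n^{-2}\big).\tag{22}$$

Condition on $\mathcal H_u$, and freeze the state on which $w$ depends. The inequality $e^{x-\Psi(x)}\le1+x+x^2$ and (18) show that

$$\exp\Big\{\sum_{v\in I}[\eta Y_v-\Psi(\eta Y_v)]-4\eta^2\lambda|I|\,\|w\|_2^2\Big\}$$

has mean at most one. By the variational formula for the divergence, the exponent has conditional mean at most $\mathcal D$ given $\mathcal G$. Insert (19), divide by $\eta$, and minimize over $\eta$. This gives

$$\begin{aligned}E_0\Big[\sum Y_v\,\Big|\,\mathcal G\Big]\le{}&C\sqrt{\mathcal D}\,\big(\sqrt{\lambda|I|}\,\|w\|_2+\delta K^{-1/2}\|w\|_1\log^{3/2}n\big)\\&+C\delta\big(\|w\|_1\log^3n+n^{-2}+nP_0(\mathcal E\mid\mathcal G)\big).\end{aligned}$$

On $\{S_t=s\}$ we have $\mathcal D\le-\log P_0(S_t=s\mid\mathcal H_u)$. There are at most $n^K$ states, so $P_0(\mathcal D>K\log n+x)\le e^{-x}$. It follows that

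$$E_0\big[\sqrt{\mathcal D}\,\|w\|_1\big]\le\sqrt{5K\log n}\;E_0\|w\|_1+n^{-2}.$$

Taking expectations and using the Cauchy–Schwarz inequality proves (22).

*Step 4: Choice of time scales.* Split $\{1,\dots,t\}$ into $I_0(t)=\{t\}$ and the intervals $I_l(t)=(t-2^l,t-2^{l-1}]\cap[1,n]$, $l\ge1$. Let $\iota_l(t)$ be the corresponding informations from Step 3. The chain rule gives $\sum_l\iota_l(t)\le K\log n$. Put

$$\Gamma_j(t)=\Big(\sum_{l\le j}\sqrt{2^l\iota_l(t)}\Big)^2\le4\cdot2^j\sum_{l\le j}2^{(l-j)/2}\iota_l(t).$$

Then $\sum_j2^{-j}\Gamma_j(t)\le16K\log n$.

Let $b=\lfloor(\gamma/4)\log_2n\rfloor$ and $\nu=\lceil(\log_2n)/b\rceil\le C$. Consider the nested grids $G_j=\{1\le t\le n:t\equiv t_*\bmod2^j\}$. Averaging over $t_*$ modulo $2^{\nu b}$, we find a shift with

$$\sum_{j\le\nu b}\ \sum_{t\in G_j}\Gamma_j(t)\le16nK\log n.$$

For each $i=1,\dots,\nu$ we can therefore choose $j_i\in((i-1)b,ib]$ such that

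$$\sum_{t\in G_{j_i}}\Gamma_{j_i}(t)\le CnK.\tag{23}$$

The points of $G_{j_i}$ cut $(0,n]$ into *blocks of level $i$*. The only block of level $\nu+1$ is $(0,n]$. The blocks form a tree in which every parent has at most $2n^{\gamma/2}$ children. Blocks of level one have length at most $n^{\gamma/4}$.

*Step 5: Summation.* For a block $(s,t]$, let $t^+$ be the right endpoint of its parent. The interval $(0,\tau^*]$ is the disjoint union of the blocks with $t<\tau^*\le t^+$ and a part of one block of level one. That last part contributes at most $2\delta n^{\gamma/4}$ to $Z_{\tau^*}$.

For a block $(s,t]$, set

$$g(\theta)=P_0(t<\tau^*\le t^+\mid\mathcal H_t),\qquad w=g-E_0[g\mid\mathcal H_s].$$

Because $\tau^*$ is a last visit, the event in this formula depends only on $S_{t+1},\dots,S_n$. Hence $g$ depends on the data only through $S_t$, and Step 3 applies to $w$ on every subinterval of $(s,t]$. Since $Z$ is a martingale, the block contributes

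$$\int E_0[(Z_t-Z_s)g]\,d\pi=E_0\sum_{s<v\le t}Y_v\tag{24}$$

to (17). Summing over the blocks of one level, we have

$$\sum E_0\|w\|_1\le4n^{\gamma/2},\qquad\sum E_0\|w\|_2^2\le2.\tag{25}$$

The first bound holds because $t<\tau^*\le t^+$ can occur only for children of a single parent. For the second, fix $\theta$ and a parent with division points $t_0<\dots<t_m$. Put

$$g_l=P_0(t_l<\tau^*\le t_m\mid\mathcal H_{t_l}),\qquad c_l=P_0(t_{l-1}<\tau^*\le t_l\mid\mathcal H_{t_{l-1}}).$$

Then $E_0[g_l\mid\mathcal H_{t_{l-1}}]=g_{l-1}-c_l$, so the $l$th child satisfies

$$E_0w^2\le E_0g_l^2-E_0g_{l-1}^2+2E_0c_l.$$

As $g_m=0$, the sum over children is at most $2P_0(t_0<\tau^*\le t_m)$. Summing over parents and integrating in $\theta$ proves (25).

A block with $t=n$ contributes nothing. Any other block of level $i$ has $t\in G_{j_i}$ and is the union of $I_0(t),\dots,I_{j_i}(t)$. Apply (22) to these intervals. By the Cauchy–Schwarz inequality, (23) and (25), the terms (24) of one level sum to at most

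$$C\sqrt{\lambda nK}+C\delta n^{\gamma/2}\log^4n.$$

There are $\nu\le C$ levels and $\lambda nK=c_*$, so (17) follows. Choosing $c_*$ small and $n_*$ large gives (15). ∎

## V. RISK EFFICIENCY

We now show that no procedure improves substantially on the estimators of Section II.

*Theorem 3:* For every $\gamma>0$ there are $c>0$ and $n_0$ such that $R_n(K)\ge cn^{-\gamma}\varepsilon^2$ for all $K\ge1$ and $n\ge n_0$. If also $K\varepsilon^2\le n^{-\gamma}$, then $R_n(K)\ge c\varepsilon^2$.

*Proof:* We may assume $\gamma<\beta_1/(2\beta_1+d)$. For this proof only, redefine $\varepsilon$ by (4) with

$$\rho=\max\big\{K^{1/(d-1)}h_1,\ (n^\gamma K/n)^{1/d}\big\}.\tag{26}$$

By the stability property, this lowers $\varepsilon^2$ by a factor of at most $n^\gamma$. By (7), it changes nothing if $K\varepsilon^2\le n^{-\gamma}$. It remains to prove $R_n(K)\ge c\varepsilon^2$ for the new $\varepsilon$, which still satisfies (7). We apply Theorem 2 with $\delta=n^{-\gamma/3}$.

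*The alternatives.* Let $f_0$ be a centered isotropic normal density, so wide that its norms of orders $\beta_1,\dots,\beta_d$ on every line are at most $L/2$. Let $u$ be a real even Schwartz function with $u(0)=1$ and with $\hat u$ supported in $1\le|\xi|\le2$. Under $\pi$, let $\theta=(v_1,\dots,v_d)$ consist of independent vectors, uniform on $[1,2]^d$. For a small constant $c_0$, put

$$W_\theta(x)=\prod_iu(v_i\cdot x/h_i),\qquad f_\theta=f_0\{1+c_0\varepsilon(W_\theta-E_0W_\theta)\}.$$

Choose $Q$ with $v_l\in\operatorname{span}(q_1,\dots,q_l)$ for all $l$. Along $q_i$, only the factors with $l\ge i$ vary, and these have $h_l\ge h_i$. The $m$th derivative of $W_\theta$ along $q_i$ is therefore $O(h_i^{-m})$. Since $\varepsilon=h_i^{\beta_i}$, it follows that $f_\theta\in\mathcal F_Q$ for small $c_0$. Also $|E_0W_\theta|\le Ch_1$, so for large $n$,

$$f_\theta(0)-f_0(0)\ge\Delta:=c_0\varepsilon f_0(0)/2.\tag{27}$$

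If $\rho\ge h_d$, use instead the single alternative in which the $v_i$ are the coordinate vectors. Then $E_0W_\theta^2\le CV(\rho)$, and i)–iii) hold with $\chi=\psi=0$ for small $c_0$.

Assume from now on that $\rho<h_d$. Then $V(s)/s$ is nondecreasing on $(0,\rho]$. Let $\mu_\theta$ and $\chi_\theta$ be the $P_0$-centered versions of $c_0\varepsilon W_\theta1\{|x|\le\rho\}$ and $c_0\varepsilon W_\theta1\{|x|>\rho\}$.

*Condition i).* The variable $v_i\cdot x$ has density at most $C/|x|$. Hence, for any Schwartz function $U$,

$$E_\pi U(v_i\cdot x)^2\le\min\{\|U\|_\infty^2,\ C\|U\|_2^2/|x|\}.\tag{28}$$

Thus $E_\pi W_\theta(x)^2\le CV(|x|)/|x|^d$, and

$$\int E_0\mu_\theta^2\,d\pi\le Cc_0^2\varepsilon^2\int_0^\rho\frac{V(s)}s\,ds\le Cc_0^2\varepsilon^2V(\rho)=\frac{Cc_0^2}n.$$

*Condition ii).* Suppose that $U_1,\dots,U_d$ are Schwartz functions and that $\hat U_l$ vanishes for $|\xi|<1/s$. Then

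$$\Lambda\Big(1\{|x|>\rho\}\prod_iU_i(v_i\cdot x)\Big)\le Cs^d\|\hat U_l\|_1^2\prod_{i\ne l}\ \sup_{|x|>\rho}E_\pi U_i(v_i\cdot x)^2.\tag{29}$$

To see this, let $E_0F^2\le1$, fix the $v_i$ with $i\ne l$, and put $H=Ff_01\{|x|>\rho\}\prod_{i\ne l}U_i(v_i\cdot x)$. We have

$$\int H(x)U_l(v_l\cdot x)\,dx=\frac1{2\pi}\int\hat U_l(\xi)\hat H(-\xi v_l)\,d\xi.$$

Plancherel's theorem gives $E_{v_l}|\hat H(-\xi v_l)|^2\le C|\xi|^{-d}\|H\|_2^2$. Minkowski's inequality, followed by averaging over the other $v_i$, proves (29).

Apply (29) to $W_\theta$ with $l=1$ and $s=h_1$. Centering does not increase $\Lambda$, so by (26) and (28),

$$\Lambda(\chi)\le Cc_0^2\varepsilon^2h_1^d\prod_{i\ge2}\min(1,h_i/\rho)=Cc_0^2\varepsilon^2V(\rho)\Big(\frac{h_1}\rho\Big)^{d-1}\le\frac{Cc_0^2}{nK}.$$

Moreover, $|\chi|\le Cc_0\varepsilon\le\delta$ for large $n$.

*Condition iii).* We decompose $W_\theta^2$ by scale. Let $\zeta$ be smooth and even, equal to one on $[-4,4]$ and to zero outside $[-8,8]$. Obtain $U_{i,s}$ by multiplying the Fourier transform of $u(\cdot/h_i)^2$ by $\zeta(s\xi)$. Then $U_{i,s}=u(\cdot/h_i)^2$ for $s\le h_i$. The transform of $U_{i,s}$ is bounded by $Ch_i$ and supported in $|\xi|\le8/\max(s,h_i)$. Together with (28), this gives, for $|x|>\rho$,

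$$\|U_{i,s}\|_\infty\le C\min(1,h_i/s),\qquad E_\pi U_{i,s}(v_i\cdot x)^2\le C\min(1,h_i/s)\min(1,h_i/\rho).\tag{30}$$

Consider

$$\Xi_\theta(x)=1\{|x|>\rho\}\Big(W_\theta(x)^2-\prod_iU_{i,\rho}(v_i\cdot x)\Big).$$

Telescope over $s=\rho/2,\rho/4,\dots$ until $s\le h_1$, changing one factor at a time. This writes $\Xi$ as a sum of $O(\log n)$ products. Each has one factor $U_{l,s}-U_{l,2s}$, and its other factors are of the form $U_{i,s}$ or $U_{i,2s}$.

The difference $U_{l,s}-U_{l,2s}$ vanishes unless $h_l<2s$. Its transform is supported in $2/s\le|\xi|\le8/s$ and has $L^1$ norm at most $Ch_l/s$. By (29) and (30), each product has $\Lambda$ at most

$$Cs^d\Big(\frac{h_l}s\Big)^2\prod_{i\ne l}\min\Big(1,\frac{h_i}s\Big)\min\Big(1,\frac{h_i}\rho\Big)\le C\,\frac\rho s\,\frac{V(s)V(\rho)}{\rho^d}\le C\,\frac{V(\rho)^2}{\rho^d}.$$

Consequently,

$$W_\theta^2\,1\{|x|>\rho\}\le\frac{CV(\rho)}{\rho^d}+\Xi_\theta,\qquad\Lambda(\Xi)\le\frac{CV(\rho)^2}{\rho^d}\log^2n.$$

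To account for centering, use $(G-E_0G)^2\le2G^2+2E_0G^2$, and put $\psi_\theta=2c_0^2\varepsilon^2(\Xi_\theta+E_0\Xi_\theta)/\delta$. Recall that $\varepsilon^2V(\rho)=1/n$ and $n\rho^d\ge n^\gamma K$. We obtain

$$\chi^2\le\frac{Cn^{-\gamma}}K+\delta\psi,\qquad\Lambda(\psi)\le\frac{C\log^2n}{\delta^2n^2\rho^d}\le\frac{Cn^{-\gamma/3}\log^2n}{nK}.$$

Thus i)–iii) hold for small $c_0$ and large $n$, uniformly in $K$.

*Conclusion.* Suppose that a procedure with $K$ words had maximal risk at most $\Delta^2/40$. By (27) and Markov's inequality, the event $B=\{\hat f_n>f_0(0)+\Delta/2\}$ would satisfy $P_0(B)\le0.1$ and $P_\theta(B)\ge0.9$ for every $\theta$. This contradicts (15). ∎

Theorems 1 and 3 give (5) and (6). To make the trade-off explicit, put $\sigma_l=\sum_{i\le l}1/\beta_i$, and let $K=n^{\kappa+o(1)}\ge K_0$. Since $V(\rho)=\min_{0\le l\le d}h_1\cdots h_l\rho^{d-l}$, solving (4) gives $R_n(K)=n^{-a(\kappa)+o(1)}$, where

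$$a(\kappa)=\max\left\{\min_{1\le l\le d}\frac{2+2\kappa(d-l)/(d-1)}{2+\sigma_l+(d-l)/\beta_1},\ \ \min_{0\le l\le d}\frac{2l+2\kappa(d-l)}{d(2+\sigma_l)}\right\}.\tag{31}$$

The first entry belongs to the recursive sums and the second to the stored observations. The off-line exponent is $2/(2+\sigma_d)$. It is attained when $\rho$ reaches $h_d$ on the scale of powers of $n$, that is, if and only if $\kappa$ is at least

$$\kappa^*=\frac{\min\{(d-1)(1/\beta_1-1/\beta_d),\ \ 2+\sigma_d-d/\beta_d\}}{2+\sigma_d}.\tag{32}$$

This number is positive whenever $\beta_1<\beta_d$. For $\kappa<\kappa^*$, an off-line estimator matches the best on-line maximal risk with a polynomially small fraction of the observations. The limiting risk efficiency, measured by the ratio of sample sizes as in [3], is then zero. The loss is entirely due to the selection of $Q$, since for known $Q$ the single running mean (1) attains the off-line rate.

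**TABLE I**
EXPONENTS OF THE MINIMAX MEAN-SQUARED ERROR WITH $n^\kappa$ WORDS

| $\beta$ | $a(0)$ | $a(\kappa)$ for $\kappa\le\kappa^*$ | $\kappa^*$ | Off-line |
|---|---|---|---|---|
| $(2,4)$ | $2/3$ | $2(1+\kappa)/3$ | $1/11$ | $8/11$ |
| $(1,2,4)$ | $2/5$ | $\min\{2(1+\kappa)/5,\ (4+2\kappa)/9\}$ | $2/5$ | $8/15$ |
| $(1/4,2,2)$ | $1/7$ | $\max\{(1+\kappa)/7,\ (1+2\kappa)/9\}$ | $11/14$ | $2/7$ |

In the first two rows of Table I, recursive sums attain the optimal exponent throughout. In the third, storing observations becomes better at $\kappa=2/5$. We have not determined the exact subpolynomial factor in (5) when $K\to\infty$.
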